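# Behind a Feature Bottleneck, Memorizing Tasks Requires Recognizing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner can overfit its training tasks when a single input reveals which task it came from. We prove a converse. Consider a model that passes each input through a bottleneck of $b$ nats and then adapts to $K$ independent examples with labels in a finite set $\mathcal Y$, using a decoder whose weights hold at most $p$ nats about the training tasks. The encoder, the training algorithm and the task distribution are otherwise arbitrary. Suppose that after training on $n$ tasks, the risk on new tasks exceeds the risk on training tasks by $\varepsilon+3\sqrt{p/n}$. Then $O(K\log(2n|\mathcal Y|)/\varepsilon^2)$ retrained models can be combined, in polynomial time, into a classifier that names the task of one unlabeled input, among $2n$ candidates, with probability $\Omega(\varepsilon^2/(Kb))$. This probability is optimal up to a constant. For large $n$ and polynomially many labels, so is the number of retrained models whose features the classifier reads. The proof also gives a generalization bound in which the encoder appears only through its activations, with no assumption that the tasks have overlapping inputs.

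## 1 Introduction

Meta-learning uses a collection of training tasks to produce a model that can learn a new task from a few examples. Such a model may predict well on fresh data from every training task and still fail on new tasks. Collecting more examples per task need not help.

Yin et al. (2020) identified one cause, which they named the memorization problem. If the task can be read off the query input, the model can store the training tasks and disregard its support set. They proposed two information penalties, one on the weights and one on the activations. They supported the first with a PAC-Bayes bound and observed that the second sometimes fails. Rajendran et al. (2020) then described a second form of overfitting, in which the model does use its support set, but in a way that works only for the training tasks.

This leaves open whether recognizing the task is one route to overfitting among many, or the only one. Other routes are easy to imagine. The features of one input may say almost nothing about the task, while those of the whole support set jointly encode whether it was seen in training. Bounds that charge for the size of the encoder cannot settle the matter. Neither can assumptions that the tasks share their inputs: images of different objects have essentially disjoint distributions, and the question is whether a given learner exploits this.

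We show that, for models with a per-input bottleneck and a low-information decoder, and for independent examples within a task, overfitting always yields a way to recognize the task. Our contributions are:

1. A polynomial-time black-box reduction that turns any such overfitting meta-learner into a classifier that recognizes the task from a single input (Theorem 1).
2. A generalization bound in terms of the task information in the activations of several retrained encoders (Theorem 2).
3. Examples showing that the reduction is optimal in accuracy and in the number of encoders it reads, and that about $K$ encoders are needed before their activations must reveal overfitting (Theorem 3).

## 2 Preliminaries

A task is a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. An *episode* consists of $J=K+1\ge2$ independent examples from one task: $K$ support examples and one query. Information is measured in nats, and all maps are measurable.

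A *model* $\theta=(f,\omega)$ has a possibly stochastic encoder $f(\cdot\mid x)$ and decoder weights $\omega$. On an episode $(x_j,y_j)_{j\le J}$, it draws features $z_j\sim f(\cdot\mid x_j)$ independently and suffers the loss
$$\ell_\omega\big((z_1,y_1),\dots,(z_J,y_J)\big)\in[0,1].$$
The function $\ell_\omega$ combines adaptation, prediction and scoring. Adaptation may compute class prototypes, fit a linear head, or run gradient descent from an initialization contained in $\omega$.

Let $P_1,\dots,P_N$ be $N=2n$ tasks, and let $R_i(\theta)$ be the expected loss on a fresh episode from $P_i$. A *split* $\sigma\in\{-1,1\}^N$ is uniform among vectors with $n$ entries of each sign. Tasks with $\sigma_i=-1$ are for training, and the others are held out. A *meta-learner* is any randomized procedure that returns a model for a given split, drawing as much data as it likes. Its *gap* is
$$\Gamma=\mathbb E\,\frac1n\sum_{i=1}^N\sigma_iR_i(\theta).$$

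The tasks may be fixed, or random and independent of $\sigma$. In the latter case, all gaps and accuracies are also averaged over the tasks. If the tasks are i.i.d. and the learner does not see the held-out half, then $\Gamma$ is its risk on a new task minus its average risk on its $n$ training tasks. A *replica* is an independent run of the learner on the same $N$ tasks, with a fresh split.

We make two assumptions, corresponding to the two penalties of Yin et al. (2020).

**(A) Feature bottleneck.** There are a fixed distribution $\rho$ and a number $b\ge1$ such that every returned encoder satisfies $D_{\rm KL}(f(\cdot\mid x)\,\|\,\rho)\le b$ for every $x$.

**(W) Decoder information.** $I(\sigma;\omega\mid P_1,\dots,P_N)\le p$.

Assumption (A) holds for arbitrary $b$-bit features. It also holds for features $\mathcal N(\mu(x),I)$ with $\|\mu(x)\|^2\le2b$, in any dimension. Assumption (W) holds with $p=0$ for a fixed adaptation rule, and whenever the decoder is drawn from a posterior with expected KL divergence at most $p$ from a fixed prior. Nothing is assumed about the size of the encoder or the information in its weights.

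## 3 The Recognition Problem in Meta-Learning

In the pose prediction problem of Yin et al. (2020), each task is an object, and one image is enough to tell the training objects apart. The following definition measures this ability.

**Definition 1 (Task recognition).** Let $T$ be uniform on $[N]$ and let $(x,y)\sim P_T$. A *recognizer* is a randomized map $g:\mathcal X\to[N]$. Its *accuracy* is $\Pr[g(x)=T]$.

A recognizer sees one input and no label. Chance accuracy is $1/N$. Beating chance is enough to build an overfitting learner, provided the learner can sample some additional tasks.

**Proposition 1.** Let the tasks be i.i.d. Suppose that a procedure with sample access to $N$ tasks returns a recognizer of expected accuracy $\alpha$. Then there is a meta-learner, with one-bit features and a fixed loss function, whose gap is
$$\Gamma=\frac{N\alpha-1}{2(N-1)}.$$
It calls the procedure once, on its $n$ training tasks and $n$ independent auxiliary tasks, and its model ignores the support set.

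The proof is in Appendix A.5.

The converse fails if the examples in an episode may be dependent. Let $\mathcal X=\mathbb F_2^N$, and let an episode of task $i$ have inputs $x$ and $x+e_i$, with $x$ uniform. Each input alone is independent of the task. Let the encoder output the parity of all coordinates other than those of the training tasks, and let the loss be the exclusive or of the two features. The gap is $1$, while every recognizer is at chance. This is the Hadamard code, used as a locally decodable code (Katz & Trevisan, 2000). Our main theorem rules out every such code when the examples are independent.

## 4 Recognition from Memorization

We train replicas one after another while maintaining an *annotator*, which guesses a task and a label from the features of the earlier replicas. A new replica cannot overfit much on tasks simulated by an unconfident annotator, because all these tasks can be generated from a small common pool of inputs. A replica that overfits the real tasks therefore distinguishes them from the simulated ones. We use this to improve the annotator, and then lower its largest scores to keep it unconfident. The amounts removed from the scores form the recognizer.

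### 4.1 Recognition by Retraining

**Theorem 1.** Let $\varepsilon\in(0,1]$. Suppose that a meta-learner satisfies (A) and (W) and has gap
$$\Gamma\ge\varepsilon+3\sqrt{p/n}.$$
Then Algorithm 2, using
$$r=\left\lceil\frac{2048\,J\ln(N|\mathcal Y|)}{\varepsilon^2}\right\rceil$$
replicas, returns a recognizer of expected accuracy at least
$$\frac{\varepsilon^2}{128\,Jb}.$$
The recognizer reads its input only through one feature from each replica. Apart from training the replicas, the algorithm and the recognizer use a number of labeled examples, model evaluations and arithmetic operations that is polynomial in $n$, $J$, $|\mathcal Y|$ and $1/\varepsilon$.

We count real arithmetic, including $\exp$ and $\ln$, at unit cost. The algorithm is in Appendix A.1 and the proof is in Appendices A.2–A.4.

The accuracy does not decay with the number of tasks. It exceeds chance once $n>64Jb/\varepsilon^2$, and its ratio to chance grows linearly in $n$. The theorem applies whether or not the model uses its support set, so it covers both forms of overfitting described in the introduction.

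**Remark 1 (Average penalties).** Suppose that the divergence in (A) can be evaluated, but is at most $b$ only in expectation over the run and the inputs of the training tasks. Modify the model so that inputs with divergence above $Jb/\delta$ emit a special symbol, and episodes containing this symbol have loss $1$. The held-out risk cannot fall. By Markov's inequality and a union bound, the training risk rises by at most $\delta$. The modified learner has gap at least $\Gamma-\delta$ and satisfies (A) with $Jb/\delta+\ln2$ in place of $b$, so Theorem 1 applies to it.

**Remark 2 (Balanced episodes).** Suppose that an episode has $K$ examples from each of $C$ classes and a query from a uniformly random class. Draw $O(C(K+\ln C))$ independent examples from the uniform mixture of the classes. Use the first as the query and the next $K$ of each class as the support, with loss $0$ if some class has too few. This multiplies every risk by the same factor, which is at least $1/2$. Our results therefore apply with this larger $J$.

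### 4.2 An Equivalence for Efficient Learners

Theorem 1 and Proposition 1 are both efficient reductions, so they give the following.

**Corollary 1.** Fix $K$. Consider task distributions indexed by $n$, with $|\mathcal Y|$ polynomial in $n$, from which tasks and examples can be sampled in polynomial time. The following are equivalent.

1. For some loss function, some meta-learner with polynomial training and evaluation time satisfies (A) with $b=O(1)$ and (W) with $p=o(n)$, and has $\limsup_n\Gamma>0$.
2. Some polynomial-time procedure learns polynomial-time recognizers whose expected accuracy has a positive limit superior.

The criterion is computational. Suppose that each input is a fresh encryption of the task's random $n$-bit name under a semantically secure public key, and that labels are efficiently computable from the name and the input. Different tasks then have disjoint supports. A polynomial-size encoder holding the secret key and the training names achieves a gap close to $1$, so uniform convergence fails. However, no efficient recognizer beats chance by more than a negligible amount. By Theorem 1, every efficient meta-learner satisfying (A) and (W) has gap $O(\sqrt{(Jb+p)/n})$.

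### 4.3 Can the Activations Stand In for the Encoder Weights?

Let $Z=(z_1,\dots,z_r)$ be the features that $r$ replicas assign to the same input. Define
$$\Lambda_r=N\cdot\mathbb E\max_i\Pr[T=i\mid Z,\text{ replicas, tasks}].$$
This is the factor by which these features improve on chance recognition, and $1\le\Lambda_r\le N$.

**Theorem 2.** Every meta-learner satisfying (A) and (W) obeys, for every $r\ge1$,
$$\Gamma\le4\sqrt{\frac{Jb\,\Lambda_r}{n}}+23\sqrt{\frac{J\ln(|\mathcal Y|\Lambda_r)}{r}}+3\sqrt{\frac pn}.$$

The proof is in Appendix A.4. The inputs themselves may determine the task. What enters the bound is how much of that information the learner's features retain.

In particular, if $\Lambda_r$ and $|\mathcal Y|$ are bounded for some $r\gg K$, then $n\gg Kb+p$ tasks suffice for an encoder of any size. Section 6 shows that $r\ll K$ is not enough. A penalty on the activations of one encoder can be evaded, but a limit on the task information in many more than $K$ replicas cannot.

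## 5 Related Work

Yin et al. (2020) introduced the memorization problem and its explanation through task-identifying inputs. Their activation penalty is the variational bottleneck of Alemi et al. (2017). Rajendran et al. (2020) separated this problem from overfitting of the adaptation procedure. Proposition 1 formalizes the familiar direction, from recognition to overfitting. We know of no earlier result in the other direction for few-shot learners.

Standard bounds for new tasks depend on the complexity of the shared representation or on the information in the learned weights (Baxter, 2000; Maurer et al., 2016; Amit & Meir, 2018; Aliakbarpour et al., 2024). This cost can be spread over all training examples under diversity or coverage conditions relating the tasks (Tripuraneni et al., 2020; Du et al., 2021; Xu & Tewari, 2021; Zhang et al., 2024). Our results impose no relation between tasks and no limit on the encoder weights, and require (A) and (W) instead.

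Domain adaptation theory is close in spirit. Ben-David et al. (2010) control transfer between two domains through the ability of a hypothesis class to distinguish them. Dwork et al. (2025) characterize the number of domains needed for prediction without adaptation, and bound it by a covering number under a related divergence. We allow adaptation, start from a particular training algorithm, and construct a classifier that picks one task out of $N$.

The random split follows Steinke & Zakynthinou (2020), whose framework Hellström & Durisi (2022) applied to meta-learning. Their bounds measure information about the split, whereas $\Lambda_r$ measures information about the task behind one input. Retraining on random subsets is also the idea behind shadow models in membership inference (Shokri et al., 2017).

Our proof borrows its outline from hard-core and dense model theorems (Impagliazzo, 1995; Reingold et al., 2008), and especially from Vadhan & Zheng (2012, 2013), who simulate a variable that is hard to predict by one of high entropy. Our score update is a form of composite mirror descent (Duchi et al., 2010). The common pool is a form of correlated sampling (Kleinberg & Tardos, 2002). Combining these tools with the usual hybrid argument would cost order $K^2$ replicas. The variance bound in Lemma 2 reduces this to order $K$. Marcussen et al. (2025) obtain a related square-root phenomenon for distinguishing product distributions.

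## 6 Examples

We use three examples to test the limits of our results. Can the recognizer be more accurate? Can it read fewer replicas? Can the activations of a few replicas look harmless while the learner overfits badly?

**Theorem 3.** Fix $J\ge2$. There are meta-learners that see only their training tasks and use a fixed decoder, so that $p=0$, with the following properties.

**(a)** Let $b,h\ge1$ be integers, let $\varepsilon=1/(8\sqrt h)$, and let $N$ be an even multiple of $Jbh$. There are $N$ tasks with $b+1$ labels and a learner with $b$-bit features such that $\Gamma\ge\varepsilon$, while every recognizer has accuracy at most $64\varepsilon^2/(Jb)$.

**(b)** For every $\varepsilon\in(0,1/3]$ and even $N$, there are $N$ tasks and a learner with one-bit features such that $\Gamma\ge\varepsilon$. Every recognizer that reads only one feature from each of $r\le J\ln N/(18\varepsilon^2)$ replicas has accuracy at most $N^{-1/4}$.

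**(c)** For every even $N$, there are $N$ tasks and a learner with one-bit features and zero training risk such that $\Gamma\ge1-1/e$, while $\Lambda_r\le e^{r/J}$ for all $r$.

The constructions are in Appendix A.6. Part (a) matches the accuracy in Theorem 1. Part (b) matches its number of replicas when $N$ is large and $|\mathcal Y|$ is polynomial in $N$.

In part (c), a feature carries at most $1/J$ nats about its input, and $o(J)$ replicas give $\Lambda_r=1+o(1)$. The gap nevertheless stays constant for any number of tasks. So the second term of Theorem 2 cannot be dropped.

## 7 Conclusion and Discussion

For models with a feature bottleneck and a low-information decoder, overfitting to tasks implies that tasks can be recognized from single inputs. The recognizer can be extracted efficiently from the learner itself. This supports removing task-identifying information from inputs, and shows that it is enough to hide this information from efficient procedures.

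The restrictions matter. Section 3 shows that independence within an episode is needed. Some limit on the decoder is also needed, since a decoder that stores the training tasks can identify them from the support labels even when all inputs are identical. For methods that adapt the whole network, the adapted weights count toward $p$, and our bounds may be vacuous.

Theorem 2 explains when a learner generalizes. It is not a cheaper way to measure the gap, since replicas already come with held-out tasks. Whether a penalty on $\Lambda_r$ can be made into a useful training objective remains open.

## A Appendix

### A.1 Algorithm

Until the end of the proof of Proposition 2, we condition on the tasks and write $p_0=I(\sigma;\omega)$ for these tasks. By (W), $\mathbb Ep_0\le p$.

**Annotators.** An *annotator* is a randomized map from an input $x$ to a probability vector $q$ on $[N]\times\mathcal Y$. Write $q(i)=\sum_yq(i,y)$. The annotator's *confidence* is
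$$\kappa=\mathbb E\max_iq(i),$$
where $x$ is drawn as in Definition 1.

Given a model $\theta=(f,\omega)$ and an annotator, we define two distributions on triples. Draw $(T,x,y)$ as in Definition 1 and $z\sim f(\cdot\mid x)$.

- The *real* distribution $Q_1$ is the law of $(z,T,y)$.
- The *simulated* distribution $Q_0$ is the law of $(z,i',y')$, where $(i',y')\sim q$ and $q$ is the annotator's output on $x$. The annotator's randomness is independent of $z$ given $x$.

Put $Q_s=sQ_1+(1-s)Q_0$, and write $Q_sc$ for the expectation of a function $c$ under $Q_s$.

**Batches.** A *batch* $W$ is a sequence of $m=4Jn$ triples. Let $L_i(W)$ be the loss $\ell_\omega$ on the features and labels of the first $J$ triples with task index $i$. Set $L_i(W)=0$ if there are fewer than $J$ such triples. Write $W^{-j}$ for the batch with entry $j$ deleted, and $W^{j\leftarrow w}$ for the batch with entry $j$ replaced by $w$.

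**Tests.** Given also a split $\sigma$, draw $s$ uniformly from $[0,1]$, $j$ uniformly from $[m]$, and $W\sim Q_s^m$. Form the function
$$(z,i,y)\longmapsto\sigma_i\Big[L_i\big(W^{j\leftarrow(z,i,y)}\big)-L_i\big(W^{-j}\big)\Big].$$
A *test* $c$ is the average of $J$ independent copies of this function. It takes values in $[-1,1]$.

The algorithms have parameters $\gamma\ge2$, $\eta\in(0,1]$ and $r\ge1$.

> **Algorithm 1: Scoring an input $x$**
>
> Set $u_0(i,y)=0$. For $k=1,2,\dots$:
>
> 1. Compute the task scores $t_i=\eta^{-1}\ln\sum_ye^{\eta u_{k-1}(i,y)}$.
> 2. Find the unique level $v$ with $\sum_i(t_i-v)_+=\gamma$, and set $a_k(i)=(t_i-v)_+/\gamma$.
> 3. Set $\tilde u_k(i,y)=u_{k-1}(i,y)-\gamma a_k(i)$ and $q_k(i,y)\propto e^{\eta\tilde u_k(i,y)}$.
> 4. Draw $z_k\sim f_k(\cdot\mid x)$ and set $u_k(i,y)=\tilde u_k(i,y)+c_k(z_k,i,y)$.

The map $x\mapsto q_k$ is an annotator that needs only the first $k-1$ encoders and tests. These are supplied by the next algorithm.

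> **Algorithm 2: Building the recognizer**
>
> For $k=1,\dots,r$:
>
> 1. Train a replica $(f_k,\omega_k)$ on a fresh split $\sigma^k$.
> 2. Draw a test $c_k$ for this split, this replica and the annotator $q_k$.
>
> Return the recognizer that runs Algorithm 1 for $r$ rounds and names task $i$ with probability $\frac1r\sum_ka_k(i)$.

Each $a_k$ is a probability vector, so the recognizer is well defined. Scoring one input takes $O(rJN|\mathcal Y|)$ model evaluations, and each level $v$ is found by sorting. Algorithm 2 draws $rJm$ examples and scores each at most once. This gives the running time claimed in Theorem 1.

### A.2 Simulated Tasks Cannot Be Memorized

For a split, a model and an annotator, define
$$F(s)=\mathbb E_{W\sim Q_s^m}\,\frac1n\sum_i\sigma_iL_i(W).$$

Under $Q_1^m$, the number of triples with index $i$ is binomial, with mean $2J$ and variance at most $2J$. Let $\pi$ be the probability that this number is at least $J$. It does not depend on $i$, and Chebyshev's inequality gives $1-\pi\le2J/(J+1)^2\le1/2$. Given all the task indices, the triples with index $i$ come from independent examples of $P_i$. Averaging over the split and the model therefore gives
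$$\mathbb EF(1)=\pi\Gamma,\qquad\pi\ge\tfrac12.\tag{1}$$

**Lemma 1.** Fix an annotator of confidence $\kappa$, and draw $(\sigma,\theta)$ independently of it. Then
$$\mathbb EF(0)\le\sqrt{8Jb\kappa}+\sqrt{2p_0/n}.$$

*Proof.* By linearity, $F(0)$ depends only on the law of each task's own subsequence of the batch. We may therefore couple the tasks as we wish.

For $j\in[m]$, independently draw an input $x_j$, the annotator's output $q^j$ on it, and a uniform $\xi_j\in[0,1]$. Give position $j$ to *every* task $i$ with $\xi_j<q^j(i)$, with a label drawn from $q^j(i,\cdot)/q^j(i)$. Let $\Xi$ denote all these draws, which are independent of $(\sigma,\theta)$. Finally, draw one feature $z_j\sim f(\cdot\mid x_j)$ for each position, shared by all tasks that receive it.

Given $(\sigma,\theta)$, each task's subsequence has the same law as under $Q_0^m$. Let $V\in[0,1]^N$ be the resulting vector of losses. Then $\mathbb EF(0)=\frac1n\mathbb E\langle\sigma,V\rangle$.

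Let $U$ be the set of positions received by at least one task. Position $j$ lies in $U$ exactly when $\xi_j<\max_iq^j(i)$, so $\mathbb E|U|=m\kappa$.

Condition on $\Xi$. The vector $V$ is then a function of $\omega$ and $z_U=(z_j)_{j\in U}$. Hence
$$I(\sigma;V)\le I(\sigma;\omega)+I(\sigma;z_U\mid\omega)\le p_0+I(\sigma,\theta;z_U)\le p_0+b|U|.$$
The last step bounds the mutual information by the expected divergence from $\rho^{\otimes|U|}$ and uses (A).

A split can be generated by pairing the tasks uniformly at random and giving each pair opposite signs in a random order. Thus, for fixed $V'\in[0,1]^N$ and all real $\lambda$,
$$\mathbb Ee^{\lambda\langle\sigma,V'\rangle}\le e^{\lambda^2n/2}.$$
As in Russo & Zou (2016) and Xu & Raginsky (2017), the Donsker–Varadhan inequality now gives
$$\lambda\,\mathbb E[\langle\sigma,V\rangle\mid\Xi]\le p_0+b|U|+\lambda^2n/2.$$
Average over $\Xi$, optimize over $\lambda>0$, and divide by $n$. Since $m=4Jn$, we obtain $\mathbb EF(0)\le\sqrt{8Jb\kappa+2p_0/n}$. ∎

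### A.3 From Episodes to Single Examples

**Lemma 2.** Fix a split, a model and an annotator whose outputs always satisfy $\max_iq(i)\le1/2$. Then a random test $c$ satisfies
$$F(1)-F(0)=4J\,\mathbb E[Q_1c-Q_0c],\qquad\mathbb E\,Q_0c^2\le\frac2J.$$

*Proof.* For $w=(z,i,y)$, define
$$d_{s,j}(w)=\mathbb E_{W\sim Q_s^m}\big[L_i(W^{j\leftarrow w})-L_i(W^{-j})\big].$$
The mean of the test at $w$ is
$$\bar c(w)=\sigma_i\int_0^1\frac1m\sum_{j=1}^md_{s,j}(w)\,ds.$$

The function $F$ is a polynomial in $s$. By the product rule, $F'(s)$ is a sum over $j$ of terms in which entry $j$ is integrated against $Q_1-Q_0$ and all other entries against $Q_s$. In the $j$th term we may subtract the value on $W^{-j}$, because $Q_1-Q_0$ has total mass zero. Inserting $w$ changes only the loss of the task $i(w)$ that it names. Therefore
$$F'(s)=\frac1n\sum_{j=1}^m\int\sigma_{i(w)}\,d_{s,j}(w)\,(Q_1-Q_0)(dw).$$
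Integrating over $s$ and using $m/n=4J$ proves the identity.

For the second moment, fix $s$ and a task $i$. Let $A_i$ be the set of triples with index $i$. Under $Q_s^m$,
$$\mathbb E[L_i(W)\mid W_j=w]=\mathbb EL_i(W^{-j})+\mathbf 1_{A_i}(w)\,d_{s,j}(w).$$
The entries of $W$ are independent. After centering, these $m$ conditional expectations are thus projections of $L_i-\mathbb EL_i$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_j\operatorname{Var}_{Q_s}(\mathbf 1_{A_i}d_{s,j})\le\operatorname{Var}L_i\le\tfrac14.$$

We have $Q_s(A_i)\le1/2$, since $Q_1(A_i)=1/N$ and $Q_0(A_i)\le1/2$. By Cauchy–Schwarz,
$$\big(Q_s[\mathbf 1_{A_i}d_{s,j}]\big)^2\le\tfrac12\,Q_s[\mathbf 1_{A_i}d_{s,j}^2].$$
Each variance above is therefore at least half of the corresponding second moment. Summing over $i$ gives
$$\frac1m\sum_jQ_sd_{s,j}^2\le\frac{N}{2m}=\frac1{4J}.$$

Now $Q_0\le Q_s/(1-s)$ for $s<1$. The inequalities of Jensen and Minkowski yield
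$$\|\bar c\|_{L^2(Q_0)}\le\int_0^1\frac{ds}{2\sqrt{J(1-s)}}=\frac1{\sqrt J}.$$
At each $w$, the test averages $J$ independent variables in $[-1,1]$ with mean $\bar c(w)$. So $\mathbb Ec(w)^2\le\bar c(w)^2+1/J$. Integrating against $Q_0$ finishes the proof. ∎

### A.4 Proof of Theorems 1 and 2

For a score table $u$, let $\Phi(u)=\eta^{-1}\ln\sum_{i,y}e^{\eta u(i,y)}$.

**Lemma 3.** In every run of Algorithm 1, $\max_iq_k(i)\le1/2$ for all $k$. Moreover, writing $c_k$ for the table $c_k(z_k,\cdot,\cdot)$,
$$\Phi(u_r)\le\frac{\ln(N|\mathcal Y|)}\eta+\sum_{k=1}^r\Big[\langle q_k,c_k\rangle+\eta\langle q_k,c_k^2\rangle-\gamma\max_iq_k(i)\Big].$$

*Proof.* Step 3 changes the task scores from $t_i$ to $\min(t_i,v)$, so $q_k(i)\propto e^{\eta\min(t_i,v)}$. In particular, $a_k$ is supported on maximizers of $q_k(i)$.

We claim that the two largest task scores $t_{(1)}\ge t_{(2)}$ in Step 1 differ by at most $2$. This holds in the first round, where all scores are equal. If it holds in some round, then $t_{(2)}\ge v$, since otherwise
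$$\gamma=t_{(1)}-v<t_{(1)}-t_{(2)}\le2.$$
So at least two tasks share the largest score after Step 3, and $\max_iq_k(i)\le1/2$. Step 4 moves each task score by at most $1$, which proves the claim for the next round.

The function $\Phi$ is convex, and its gradient at $\tilde u_k$ is $q_k$. Hence
$$\Phi(u_{k-1})\ge\Phi(\tilde u_k)+\gamma\sum_ia_k(i)q_k(i)=\Phi(\tilde u_k)+\gamma\max_iq_k(i).$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we also have
$$\Phi(u_k)-\Phi(\tilde u_k)=\eta^{-1}\ln\langle q_k,e^{\eta c_k}\rangle\le\langle q_k,c_k\rangle+\eta\langle q_k,c_k^2\rangle.$$
Sum these inequalities over $k$ and use $\Phi(u_0)=\eta^{-1}\ln(N|\mathcal Y|)$. ∎

Let $I_r=I(T;Z\mid\text{replicas, tasks})$, with $Z$ as in Section 4.3. Both theorems follow from one inequality.

**Proposition 2.** Let $\alpha$ be the expected accuracy of the recognizer returned by Algorithm 2. Under (A) and (W),
$$\Gamma\le8J\gamma\alpha+\frac b\gamma+\frac{8J(I_r+\ln|\mathcal Y|)}{\eta r}+16\eta+3\sqrt{\frac pn}.\tag{2}$$

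*Proof.* Let $Q_1^k$, $Q_0^k$ and $\kappa_k$ be the real distribution, the simulated distribution and the confidence in round $k$. Put
$$B_k=\mathbb E\big[Q_1^kc_k-Q_0^kc_k+\gamma\kappa_k\big].$$

*Lower bound on $B_k$.* The annotator of round $k$ is determined by earlier rounds, so it is independent of the $k$th split and replica. Lemma 1 therefore applies conditionally on those rounds. Lemma 2 applies by the first part of Lemma 3. Together with (1), they give
$$\pi\Gamma\le\mathbb E\sqrt{8Jb\kappa_k}+\sqrt{2p_0/n}+4J\,\mathbb E[Q_1^kc_k-Q_0^kc_k].$$
Since $\sqrt{8Jb\kappa}\le4J\gamma\kappa+b/(2\gamma)$,
$$\pi\Gamma\le4JB_k+\frac b{2\gamma}+\sqrt{2p_0/n}.\tag{3}$$

*Upper bound on $\sum_kB_k$.* Run Algorithm 1 on the input of a fresh example $(T,x,y)$. Given all replicas and tests, the table $u_r$ is a function of $Z$.

For any distribution $\nu$ on $[N]\times\mathcal Y$, the Gibbs variational inequality states that $\Phi(u)\ge\langle\nu,u\rangle+H(\nu)/\eta$. Take $\nu$ to be the conditional law of $(T,y)$ given $Z$ and the replicas. Its expected entropy is at least $\ln N-I_r$. Also,
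$$u_r(T,y)=\sum_kc_k(z_k,T,y)-\gamma\sum_ka_k(T).$$
Taking expectations gives
$$\mathbb E\Phi(u_r)\ge\sum_k\mathbb EQ_1^kc_k-\gamma r\alpha+\frac{\ln N-I_r}\eta.$$

Given $x$ and all replicas and tests, the feature $z_k$ is independent of $q_k$. Thus $\mathbb E\langle q_k,c_k\rangle=\mathbb EQ_0^kc_k$. Likewise $\mathbb E\langle q_k,c_k^2\rangle=\mathbb EQ_0^kc_k^2$, which is at most $2/J$ by Lemma 2. Comparing with Lemma 3, we get
$$\frac1r\sum_kB_k\le\gamma\alpha+\frac{I_r+\ln|\mathcal Y|}{\eta r}+\frac{2\eta}J.\tag{4}$$

Average (3) over $k$, insert (4), and use $\pi\ge1/2$ and $2\sqrt2\le3$. This proves (2) for fixed tasks, with $p_0$ in place of $p$. Averaging over the tasks and using $\mathbb E\sqrt{p_0}\le\sqrt p$ gives the general case. ∎

**Proof of Theorem 1.** Take $\gamma=4b/\varepsilon$, $\eta=\varepsilon/64$, and $r$ as stated. Since $I_r\le\ln N$, the second, third and fourth terms of (2) are each at most $\varepsilon/4$. The hypothesis on $\Gamma$ then gives $32Jb\alpha/\varepsilon\ge\varepsilon/4$, which is the claimed accuracy. The running time was bounded in Appendix A.1. ∎

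**Proof of Theorem 2.** The law of the replicas does not depend on $\gamma$ or $\eta$. The recognizer reads only $Z$, so $\alpha\le\Lambda_r/N$.

The entropy of a distribution is at least minus the logarithm of its largest probability. By Jensen's inequality, $\ln N-I_r\ge-\ln(\Lambda_r/N)$, that is, $I_r\le\ln\Lambda_r$.

Put $D=\ln(|\mathcal Y|\Lambda_r)$ and choose
$$\gamma=\sqrt{\frac{bn}{4J\Lambda_r}},\qquad\eta=\sqrt{\frac{JD}{2r}}.$$
The first two terms of (2) sum to at most $2b/\gamma=4\sqrt{Jb\Lambda_r/n}$. The next two sum to at most $32\eta\le23\sqrt{JD/r}$. If $\gamma<2$ or $\eta>1$, the claimed bound exceeds $1$ and holds trivially. If $D=0$, let $\eta$ decrease to $0$. ∎

### A.5 Proof of Proposition 1

The learner lists its $n$ training tasks and $n$ auxiliary tasks in uniformly random order and obtains a recognizer $g$ for this list. Its encoder outputs $1$ if $g(x)$ names an auxiliary task, and $0$ otherwise. The loss is the feature of the query.

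Because the tasks are i.i.d., the set of auxiliary positions is uniform and independent of the list and of $g$. The expected risk on a new task is therefore $1/2$.

A uniformly chosen training position is uniform on $[N]$ and independent of the list, so $g$ misses it with probability $1-\alpha$. Given a miss, the named position is auxiliary with probability $n/(N-1)$. Hence
$$\Gamma=\frac12-\frac{(1-\alpha)n}{N-1}=\frac{N\alpha-1}{2(N-1)}.\qquad∎$$

### A.6 Proof of Theorem 3

Let $\beta=1-(1-1/J)^J\ge1-1/e$.

**(a)** Write $N=GJbh$. For each type $(l,s,j)\in[G]\times[b]\times[J]$, take $h$ copies of the following task. The input is $(l,j')$ with $j'$ uniform on $[J]$. The label is $s$ if $j'=j$, and $0$ otherwise.

Given an input, the task is uniform on $Jbh$ candidates. Every recognizer thus has accuracy at most $1/(Jbh)=64\varepsilon^2/(Jb)$.

The learner sets bit $s$ of the feature of input $(l,j)$ to $1$ exactly when fewer than $h/2$ copies of type $(l,s,j)$ are training tasks. The loss is $1$ if some example in the episode has a label $s\ne0$ and has bit $s$ of its feature equal to $1$. Otherwise the loss is $0$.

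Let $S$ be the sum of the signs of the $h$ copies of one type. Each copy has risk $\beta\mathbf 1[S>0]$. Since $\mathbb ES=0$,
$$\Gamma=\frac1n\cdot\frac Nh\cdot\beta\,\mathbb ES_+=\frac\beta h\,\mathbb E|S|.$$

As $h\le N/2$, we have $\mathbb ES^2=h(N-h)/(N-1)\ge h/2$. A continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbb ES^4\le3h^2$. By Hölder's inequality,
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{\sqrt h}{2\sqrt6}.$$
Since $\beta/(2\sqrt6)>1/8$, we get $\Gamma\ge1/(8\sqrt h)=\varepsilon$.

**(b)** Let task $i$ always have input $i$ and a constant label. Put $\delta=3\varepsilon/\sqrt J$ and $t=1/\sqrt J$. The encoder outputs a random sign with mean $-\delta$ on inputs seen in training, and with mean $\delta$ on all other inputs. The loss is
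$$\tfrac12+\tfrac12\sin\Big(t\sum_jz_j\Big).$$

Let $\zeta=\cos t+\mathrm i\,\delta\sin t$. Then $\Gamma=\operatorname{Im}\zeta^J$. The modulus satisfies $|\zeta|^J\ge\cos^Jt\ge(1-1/(2J))^J\ge1/2$.

The argument of $\zeta^J$ is $J\arctan(\delta\tan t)$. By concavity of $\arctan$ on $[0,\infty)$, it is at least $J\delta t=3\varepsilon$. It is at most $J\delta\tan t\le3\varepsilon\tan1\le\tan1$, which is less than a right angle. Therefore $\Gamma\ge\frac12\sin(3\varepsilon)\ge\varepsilon$.

Fix $r$ replicas, and let $\lambda_i$ be the density of $Z$ under task $i$ relative to the uniform distribution on $\{-1,1\}^r$. Under the uniform distribution, $\mathbb E\lambda_i^2=(1+\delta^2)^r$. The best possible accuracy is
$$\frac1N\mathbb E\max_i\lambda_i\le\frac1N\Big(\sum_i\mathbb E\lambda_i^2\Big)^{1/2}\le N^{-1/2}\exp\Big(\frac{9\varepsilon^2r}{2J}\Big).$$
For $r\le J\ln N/(18\varepsilon^2)$, this is at most $N^{-1/4}$.

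**(c)** Use the tasks from (b). On inputs seen in training, the encoder outputs $0$. On other inputs, it outputs $1$ with probability $1/J$ and $0$ otherwise. The loss is $1$ exactly when some feature in the episode is $1$. The training risk is $0$ and the held-out risk is $\beta$.

Given the replicas and the task, the $r$ features are independent. Hence
$$\sum_{z\in\{0,1\}^r}\max_i\Pr[Z=z\mid T=i]\le\prod_{k=1}^r\Big(1+\frac1J\Big)\le e^{r/J}.$$
The expectation of the left side is $\Lambda_r$. Finally, $x=T$ in this example, so one feature carries $I_1\le\ln\Lambda_1\le1/J$ nats about its input, as stated in Section 6. ∎
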